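\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}[2]{\mathrm{KL}(#1\Vert #2)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Up}{\mathcal{U}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\e}{\epsilon}

\begin{document}

\title{Dimension-Free Triangle Inequalities for KL Divergence without Log-Concavity: Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the Kullback--Leibler (KL) divergence obeys a relaxed triangle inequality for two smooth distributions and one arbitrary distribution. Let $\mu$ and $\nu$ be densities on $\R^d$ with $-\nabla^2\log\mu\succeq-\beta$ and $-\nabla^2\log\nu\preceq\beta$, and let $\mu$ have a finite second moment. Neither needs to be log-concave. For every distribution $P$ we prove
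\[
\bigl|\sqrt{\KL P\nu}-\sqrt{\KL\mu\nu}\bigr|\le 6\sqrt{\KL P\mu}+70\sqrt\beta\,D(P,\mu),
\]
where $D$ is an explicit distance that is at most the quadratic Wasserstein distance. For each $\mu$ with a Lipschitz score, this identifies the best triangle constant up to universal factors. The arbitrary distribution can be placed first exactly when the middle one satisfies Talagrand's inequality. For nearby endpoints, it can be placed in the middle exactly when the first one satisfies Poincar\'e's inequality. It cannot be placed last, even if the other two are Gaussian. As a consequence, the KL divergence from any log-concave distribution to a Gaussian within total variation distance $1/2$ is at most a universal multiple of their squared Hellinger distance, in every dimension.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} learning procedures are trained and analyzed in Kullback--Leibler (KL) divergence. The resulting guarantees are hard to combine, because small values of $\KL P\mu$ and $\KL\mu\nu$ do not in general bound $\KL P\nu$.

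Gaussian distributions are an exception. Zhang \textit{et al.}~\cite{zhang} proved approximate symmetry and a relaxed triangle inequality for them, with bounds that do not depend on the dimension. Xiao \textit{et al.}~\cite{xiao} found the exact supremum in the triangle inequality. Such bounds underlie an analysis of out-of-distribution (OOD) detection with flow-based models~\cite{ood}.

Latent distributions are seldom exactly Gaussian. Pan \textit{et al.}~\cite{pan} therefore let one of the three distributions be arbitrary. For Gaussians with $\KL{\N_1}{\N_2}\le\e<1/12$, they bounded $|\KL P{\N_1}-\KL P{\N_2}|$ by $\sqrt\e$ times a factor that depends on the dimension, the Gaussian parameters and the moments of $P$. Their application needs a Gaussian proxy whose error is assumed to be small. They left open the cases of non-Gaussian references and of other directions of the divergence.

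\textbf{Research Question.} \textit{Which property of Gaussian distributions is responsible for the relaxed triangle inequality? Which other distributions have it, and with what constant?}

We answer this for distributions with a Lipschitz score. Log-concavity is not required. The constant is governed by the concentration of squares of Lipschitz functions, and it can be moderate even for strongly multimodal distributions.

We make three contributions.
\begin{enumerate}
\item We prove a dimension-free triangle inequality for $\sqrt{\mathrm{KL}}$ with one additional distance term (Theorem~\ref{thm:main}). It uses one-sided curvature bounds on two of the distributions and no smallness condition. It implies a triangle inequality with no additional term, and a comparison of KL divergence with Hellinger distance (Theorem~\ref{thm:two}).
\item We show that both resulting constants are optimal up to universal factors \emph{for every individual} smooth distribution (Theorem~\ref{thm:tight}). They are finite exactly under the Talagrand and Poincar\'e inequalities, respectively (Theorem~\ref{thm:iff}).
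\item We deduce approximate symmetry, multistep bounds, polynomial constants for mixtures, and a dimension-free reverse Pinsker inequality for log-concave distributions. For flow-based models with bounded latent curvature, we obtain guarantees in both KL directions without a Gaussian proxy.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:background} sets up the problem. Section~\ref{sec:theory} contains the results. Section~\ref{sec:flow} applies them to flow-based models, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

\section{Related Work}\label{sec:related}
\textbf{Triangle-Type Inequalities.} The results in \cite{zhang,xiao,pan} use the fact that a Gaussian log-likelihood ratio is a quadratic polynomial. The weak triangle inequality for R\'enyi divergences~\cite{mironov} holds for all distributions, but raises the order of one divergence. Polyanskiy and Wu~\cite{pw} control differences of entropies by Wasserstein distance for regular densities. Their coefficient involves second moments and so typically grows with the dimension.

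\textbf{Comparison of Divergences.} Moment conditions on the likelihood ratio bound KL divergence by squared Hellinger distance, with a logarithmic loss~\cite{ws}. Jia \textit{et al.}~\cite{jpw} removed the loss for two Gaussian location mixtures with compactly supported mixing distributions, and noted the resulting triangle inequality within that class. Lee and Ma~\cite{leema} made this comparison dimension-free. Meckes and Meckes~\cite{meckes} bounded the KL divergence from an isotropic log-concave distribution to the standard Gaussian by total variation times a dimension-dependent factor; see also~\cite{mp}.

Chen~\cite{chen} proved that $\lambda^{-1}\log\E e^{\lambda f(Z)}$ is convex in $\lambda$ when $f$ is convex and $Z$ is Gaussian. Fern\'andez-Unzueta \textit{et al.}~\cite{fmp} deduced sharp, dimension-free comparisons of R\'enyi divergences for log-concave perturbations of a Gaussian. These two papers are the closest in spirit to ours, and both require convexity and a Gaussian reference.

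\textbf{Techniques.} Lemma~\ref{lem:local} is an auxiliary convex estimate for which we claim no novelty. It combines Chen's use of convexity in a control problem with the entropy representation of F\"ollmer and Lehec~\cite{follmer,lehec}. Conditioning on a noisy observation to gain convexity is the idea behind Eldan's stochastic localization~\cite{eldan}. Exponential moments of squared Lipschitz functions were studied by Aida, Masuda and Shigekawa~\cite{ams}. Lemma~\ref{lem:finite} is in the tradition of E.~Milman's passage from concentration to isoperimetry~\cite{milman1,milman2} and of the criteria for Talagrand's inequality in~\cite{cg,grs}. Its last part is Gozlan's empirical-measure argument~\cite{gozlan}. The main new step is Lemma~\ref{lem:slope}, used together with Lemma~\ref{lem:test}.

\section{Background and Research Problem}\label{sec:background}
We identify a distribution on $\R^d$ with its density when it has one. Put $\|g\|_P=(\E_Pg^2)^{1/2}$, $\TV(P,Q)=\sup_S|P(S)-Q(S)|$, and $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard relations
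\[
\TV\le\Hel,\qquad \Hel^2\le2\TV,\qquad \Hel^2\le\mathrm{KL}\le\chi^2,
\]
and the Gibbs principle $\log\E_\mu e^w=\sup_P\{\E_Pw-\KL P\mu\}$. The symbols $\lesssim$ and $\asymp$ hide only universal constants. For a locally Lipschitz $G$, the slope is $|\nabla G|(y)=\limsup_{z\to y}|G(z)-G(y)|/|z-y|$.

\textbf{Curvature.} Let $V_\mu=-\log\mu$. We write $\nabla^2V\succeq a$ if $V-a|x|^2/2$ is convex, allowing the value $+\infty$. We write $\nabla^2V\preceq a$ if this function is finite and concave. For $\beta>0$, define
\[
\Lo_\beta=\{\mu:\nabla^2V_\mu\succeq-\beta,\ \E_\mu|X|^2<\infty\},\qquad
\Up_\beta=\{\nu:\nabla^2V_\nu\preceq\beta\}.
\]
A density with a $\beta$-Lipschitz score $\nabla\log\mu$ and a finite second moment lies in both classes. Every log-concave density lies in $\Lo_\beta$. Every mixture of Gaussians with covariances at least $\beta^{-1}I$ lies in $\Up_\beta$.

\textbf{Distance and Constants.} Let $g$ range over bounded $1$-Lipschitz functions, and define
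\begin{equation}\label{eq:D}
D(P,Q)=\sup_g\bigl|\,\|g\|_P-\|g\|_Q\bigr|.
\end{equation}
Minkowski's inequality gives $D\le W_2$, the quadratic Wasserstein distance. By truncation, $\|g\|_P\le\|g\|_Q+D(P,Q)$ also holds for unbounded $1$-Lipschitz $g$. Let $A(\mu)$ and $B(\mu)$ be the least constants in $[0,\infty]$ such that
\begin{equation}\label{eq:AB}
D^2(P,\mu)\le A(\mu)\,\KL P\mu\quad\text{for all }P,\qquad
\Var_\mu(g^2)\le4B(\mu)\,\E_\mu g^2\quad\text{for all }g.
\end{equation}
The Talagrand constant $C_T(\mu)$~\cite{talagrand} and the Poincar\'e constant $C_P(\mu)$ are the least constants in
\[
W_2^2(P,\mu)\le C_T(\mu)\,\KL P\mu,\qquad \Var_\mu(G)\le C_P(\mu)\,\E_\mu|\nabla G|^2 .
\]
Clearly $A\le C_T$ and $B\le C_P$.

We need three classical facts about a density $\rho$ with $\nabla^2V_\rho\succeq1$~\cite{bgl}. Its covariance is at most $I$. It has $C_T(\rho)\le2$. Its boundary measure satisfies $\rho^+(S)\ge\sqrt{2/\pi}\min\{\rho(S),1-\rho(S)\}$. We also use Cheeger's inequality: if $\mu^+(S)\ge c\min\{\mu(S),1-\mu(S)\}$ for all Borel $S$, then $C_P(\mu)\le4/c^2$.

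\textbf{Research Question.} The additive bound of \cite{pan} does not survive non-Gaussian perturbations. Take $\mu=\N(0,1)$, $P=\N(2t,1)$ and $\nu\propto e^{-(x-t)_+^2/2}\mu$ with $t>0$. Then $\nu\in\Up_2$ and $\KL\mu\nu\le e^{-t^2/2}$, and the moments of $P$ are polynomial in $t$. Yet $\KL P\nu-\KL P\mu\ge t^2/2-\log2$. A factor in front of $\KL P\mu$ is therefore unavoidable. We ask for the least $K=K_\beta(\mu)$ such that
\begin{equation}\label{eq:K}
\sqrt{\KL P\nu}\le\sqrt{K\,\KL P\mu}+\sqrt{\KL\mu\nu}\qquad\text{for all $P$ and all }\nu\in\Up_\beta .
\end{equation}
To place the arbitrary distribution in the middle, we also ask for the least $M=M_\beta(\mu)$ such that
\begin{equation}\label{eq:M}
\KL\mu\nu\le M\,\Hel^2(\mu,\nu)\qquad\text{for all $\nu\in\Up_\beta$ with }\TV(\mu,\nu)\le1/2 .
\end{equation}
Some restriction on $\nu$ is needed in \eqref{eq:M}, since $\Hel^2\le2$.

\section{Theoretical Result}\label{sec:theory}
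\textbf{Overview.} We observe a sample through Gaussian noise and apply the chain rule. The posteriors of $\mu$ are strongly log-concave, so Lemma~\ref{lem:local} handles the conditional terms. What remains is the change in expectation of a single function $G$ of the observation. Lemma~\ref{lem:slope} bounds the slope of $G$ by a \emph{Lipschitz} function whose mean square is controlled by $\KL\mu\nu$. Lemma~\ref{lem:test} writes any such $G$ as a bounded function plus a difference of two squared Lipschitz functions, which is what $D$ measures.

\subsection{Preliminary Lemmas}
\begin{lemma}\label{lem:local}
Let $\nabla^2V_\rho\succeq1$ and $\sigma\in\Up_3$. Then $\KL\rho\sigma<\infty$, and for every $R$ with $\KL R\rho<\infty$,
\[
\bigl|\sqrt{\KL R\sigma}-\sqrt{\KL\rho\sigma}\bigr|\le\sqrt{3\,\KL R\rho}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

Let $\omega(t)=\min\{t^2,|t|\}$. This function is $2$-Lipschitz.

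\begin{lemma}\label{lem:test}
Let $\ell\ge0$ be $1$-Lipschitz, and let $G$ be locally Lipschitz with $|\nabla G|\le16\ell$. Suppose that $\E_Q[\ell^2+\omega(G)]\le s^2$, $\KL{Q'}Q\le h^2$ and $D(Q',Q)\le\delta$ for finite $s,h,\delta\ge0$. Then
\[
|\E_{Q'}G-\E_QG|\le2s(h+18\delta)+h^2+162\delta^2 .
\]
\end{lemma}
\begin{proof}
Let $G_0$ be $G$ clipped to $[-1,1]$, and let $g_\pm=\sqrt{(\pm G-1)_++\ell^2}$. Then
\[
G=G_0+g_+^2-g_-^2,\qquad \|G_0\|_Q\le s,\qquad\|g_\pm\|_Q\le s .
\]
Since $|G_0|\le1$ and $\Hel(Q',Q)\le h$, we have $\|G_0\|_{Q'}\le s+h$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|\E_{Q'}G_0-\E_QG_0|\le\Hel(Q',Q)\,(\|G_0\|_{Q'}+\|G_0\|_Q)\le h(2s+h).
\end{equation}
Next, $|\nabla(g_\pm^2)|\le18\ell\le18g_\pm$. So $\sqrt{g_\pm^2+t}$ has slope at most $9$ for every $t>0$, and $g_\pm$ is $9$-Lipschitz. By \eqref{eq:D}, $|\E_{Q'}g_\pm^2-\E_Qg_\pm^2|\le9\delta(2s+9\delta)$. Add the three bounds.
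\end{proof}

\subsection{Posterior KL Divergence Controls the Averaged Log-Likelihood Ratio}
Let $Z$ be standard Gaussian and independent of $X\sim Q$. Write $\tilde Q$ for the law of $Y=X+Z/\sqrt2$, and $Q_y(dx)\propto e^{-|x-y|^2}Q(dx)$ for the law of $X$ given $Y=y$. The chain rule reads
\begin{equation}\label{eq:chain}
\KL QR=\KL{\tilde Q}{\tilde R}+\E_{y\sim\tilde Q}\KL{Q_y}{R_y}.
\end{equation}

Let $\mu\in\Lo_1$ and $\nu\in\Up_1$. Then $\nabla^2V_{\mu_y}\succeq1$ and $\nu_y\in\Up_3$ for every $y$. Define
\begin{equation}\label{eq:defs}
F=\log\frac{\tilde\mu}{\tilde\nu},\qquad k(y)=\KL{\mu_y}{\nu_y},\qquad G=F+k,\qquad
\ell(y)=\inf_z\bigl\{\sqrt{k(z)}+|y-z|\bigr\}.
\end{equation}
Bayes' rule gives $\log(\mu_z/\nu_z)=\log(\mu/\nu)-F(z)$. In particular, $G(y)=\E_{\mu_y}\log(\mu/\nu)$.

\begin{lemma}\label{lem:slope}
The function $\ell$ is $1$-Lipschitz and $\ell^2\le k$. The function $G$ is locally Lipschitz and $|\nabla G|\le16\ell$.
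\end{lemma}
\begin{proof}
The claims about $\ell$ follow from its definition. Fix $z$. By Bayes' rule, for all $y$,
\begin{equation}\label{eq:anchor}
G(y)=F(z)+\KL{\mu_y}{\nu_z}-\KL{\mu_y}{\mu_z}.
\end{equation}
Let $\Phi(y)=\log\int e^{2y\cdot x-|x|^2}\mu(dx)$. Then $\nabla^2\Phi(y)=4\,\mathrm{Cov}(\mu_y)\preceq4I$ and
\[
\KL{\mu_y}{\mu_z}=\Phi(z)-\Phi(y)-\nabla\Phi(y)\cdot(z-y)\le2|y-z|^2 .
\]
The gradient of this divergence in $y$ is $\nabla^2\Phi(y)(y-z)$, whose norm is at most $4|y-z|$.

Put $r(y)=\sqrt{\KL{\mu_y}{\nu_z}}$. Lemma~\ref{lem:local} with $(R,\rho,\sigma)=(\mu_{y'},\mu_y,\nu_z)$ shows that $r$ is $\sqrt6$-Lipschitz. Also $r(z)=\sqrt{k(z)}$. By \eqref{eq:anchor}, $G$ is locally Lipschitz and
\[
|\nabla G|(y)\le2\sqrt6\,r(y)+4|y-z|\le2\sqrt6\sqrt{k(z)}+16|y-z| .
\]
The left side does not depend on $z$, so we may take the infimum over $z$.
\end{proof}

\subsection{Dimension-Free Triangle Theorem}
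\begin{theorem}\label{thm:main}
Let $\mu\in\Lo_\beta$ and $\nu\in\Up_\beta$. For every distribution $P$,
\begin{equation}\label{eq:main}
\bigl|\sqrt{\KL P\nu}-\sqrt{\KL\mu\nu}\bigr|\le6\sqrt{\KL P\mu}+70\sqrt\beta\,D(P,\mu).
\end{equation}
In particular, the inequality holds with $W_2$ in place of $D$.
\end{theorem}
\begin{proof}
The dilation $x\mapsto\sqrt\beta x$ reduces the claim to $\beta=1$. Put
\[
a^2=\KL\mu\nu,\qquad b^2=\KL P\nu,\qquad h^2=\KL P\mu,\qquad\delta=D(P,\mu).
\]
The function $\log(\mu/\nu)-|x|^2$ is concave, so $\log(\mu/\nu)$ lies below a quadratic polynomial. Hence $a<\infty$. We may assume $h,\delta<\infty$. Then $P$ has a finite second moment, and so $b<\infty$.

\textbf{Step 1. Replacing the posteriors of $P$ by those of $\mu$.}
With the notation \eqref{eq:defs}, let $c^2=\KL{\tilde P}{\tilde\nu}+\E_{\tilde P}k$. Compare this with the expression \eqref{eq:chain} for $b^2$. Minkowski's inequality and Lemma~\ref{lem:local} give
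\begin{equation}\label{eq:bc}
|b-c|^2\le\E_{\tilde P}\Bigl(\sqrt{\KL{P_y}{\nu_y}}-\sqrt{k(y)}\Bigr)^2\le3\,\E_{\tilde P}\KL{P_y}{\mu_y}\le3h^2 .
\end{equation}
Moreover, $a^2=\E_{\tilde\mu}G$ and $\KL{\tilde P}{\tilde\nu}=\KL{\tilde P}{\tilde\mu}+\E_{\tilde P}F$. Thus
\begin{equation}\label{eq:ca}
c^2-a^2=\KL{\tilde P}{\tilde\mu}+\E_{\tilde P}G-\E_{\tilde\mu}G,
\end{equation}
and all terms are finite.

\textbf{Step 2. Verifying the hypotheses of Lemma~\ref{lem:test}.}
For real $t$ we have $\omega(t)\le e\,(e^{-t}-1+t)$. Since $\E_{\tilde\mu}e^{-F}=1$, this gives $\E_{\tilde\mu}\omega(F)\le e\,\KL{\tilde\mu}{\tilde\nu}$. Using $\omega(G)\le\omega(F)+2k$ and $\ell^2\le k$, we get
\[
\E_{\tilde\mu}[\ell^2+\omega(G)]\le e\,\KL{\tilde\mu}{\tilde\nu}+3\E_{\tilde\mu}k\le3a^2 .
\]
By \eqref{eq:chain}, $\KL{\tilde P}{\tilde\mu}\le h^2$. If $g$ is bounded and $1$-Lipschitz, then so is
\begin{equation}\label{eq:gbar}
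\bar g(x)=\bigl(\E\,g(x+Z/\sqrt2)^2\bigr)^{1/2},
\end{equation}
and $\|\bar g\|_Q=\|g\|_{\tilde Q}$ for every $Q$. Hence $D(\tilde P,\tilde\mu)\le\delta$.

\textbf{Step 3. Combining the bounds.}
Let $\eta=\sqrt3(h+18\delta)$. Lemmas~\ref{lem:test} and~\ref{lem:slope} yield $|\E_{\tilde P}G-\E_{\tilde\mu}G|\le2a\eta+\eta^2/3$. Since $h^2\le\eta^2/3$, Equation~\eqref{eq:ca} implies
\[
(a-\eta)^2-\tfrac43\eta^2\le c^2\le(a+\eta)^2 .
\]
So $|a-c|\le(1+2/\sqrt3)\eta$. Together with \eqref{eq:bc},
\[
|a-b|\le\sqrt3h+(2+\sqrt3)(h+18\delta)\le6h+70\delta.\qedhere
\]
\end{proof}

The distance term can now be eliminated in two ways.

\begin{theorem}\label{thm:two}
Let $\mu\in\Lo_\beta$ and $\nu\in\Up_\beta$.
\begin{enumerate}
\item[(a)] Let $A(\mu)<\infty$ and $\kappa=6+70\sqrt{\beta A(\mu)}$. For every $P$,
\[
\bigl|\sqrt{\KL P\nu}-\sqrt{\KL\mu\nu}\bigr|\le\kappa\sqrt{\KL P\mu}.
\]
\item[(b)] If $B(\mu)<\infty$, then
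\[
\sqrt{\KL\mu\nu}\le14\bigl(1+20\sqrt{\beta B(\mu)}\bigr)\frac{\Hel(\mu,\nu)}{1-\TV(\mu,\nu)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from \eqref{eq:AB} and \eqref{eq:main}.

For (b), we use the intermediate distribution from \cite[Thm.~5.5]{milman1}. Let $m=1-\TV(\mu,\nu)>0$, $P=\min\{\mu,\nu\}/m$ and $t=2\Hel(\mu,\nu)/m$. Since $(1-r)_+\le2|1-\sqrt r|$ for $r\ge0$,
\[
\chi^2(P\Vert\mu)=m^{-2}\Var_\mu\bigl(\min\{1,\nu/\mu\}\bigr)\le m^{-2}\,\E_\mu(1-\nu/\mu)_+^2\le t^2 .
\]
In the same way, $\chi^2(P\Vert\nu)\le t^2$. For a bounded $1$-Lipschitz $g$, the Cauchy--Schwarz inequality gives
\[
|\E_Pg^2-\E_\mu g^2|\le t\sqrt{\Var_\mu(g^2)}\le2t\sqrt{B(\mu)}\,\|g\|_\mu .
\]
Hence $D(P,\mu)\le2t\sqrt{B(\mu)}$. Theorem~\ref{thm:main} gives $\sqrt{\KL\mu\nu}\le t+6t+140t\sqrt{\beta B(\mu)}$.
\end{proof}

\textbf{Tightness.} Both constants in Theorem~\ref{thm:two} have the right order for each smooth $\mu$ separately.

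\begin{theorem}[Optimal constants]\label{thm:tight}
Let $\mu$ have a $(\beta/2)$-Lipschitz score and a finite second moment. Then
\[
K_\beta(\mu)\asymp1+\beta A(\mu),\qquad M_\beta(\mu)\asymp1+\beta B(\mu),\qquad
\sup_{n\ge1}K_\beta(\mu^{\otimes n})\asymp1+\beta C_T(\mu).
\]
\end{theorem}

\begin{theorem}[Necessary and sufficient conditions]\label{thm:iff}
Let $\mu$ be as in Theorem~\ref{thm:tight}.
\begin{enumerate}
\item[(a)] We have $C_T(\mu)<\infty$ if and only if there is a finite $C$ such that
\[
\KL P\nu\le C\,[\KL P\mu+\KL\mu\nu]\qquad\text{for all $P$ and all }\nu\in\Up_\beta .
\]
\item[(b)] We have $C_P(\mu)<\infty$ if and only if there is a finite $C$ such that
\[
\KL\mu\nu\le C\,[\KL\mu P+\KL P\nu]\qquad\text{for all $P$ and all $\nu\in\Up_\beta$ with }\TV(\mu,\nu)\le\tfrac12 .
\]
\end{enumerate}
These conditions are also equivalent to $K_\beta(\mu)<\infty$ and to $M_\beta(\mu)<\infty$, respectively.
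\end{theorem}
\begin{proof}[Proof of Theorems~\ref{thm:tight} and~\ref{thm:iff}]
The upper bounds come from Theorem~\ref{thm:two}. For the converses we tilt $\mu$ by squared distance functions. The details are in Appendix~\ref{app:tight}.
\end{proof}

\begin{proposition}\label{prop:curv}
Neither curvature hypothesis in Theorem~\ref{thm:main} can be dropped, even in dimension one and with larger constants. No relaxed triangle inequality holds for an arbitrary last distribution, even when the first two are Gaussian.
\end{proposition}
\begin{proof}
Let $\gamma=\N(0,1)$ and $\e>0$. Take $\mu=\gamma$, $P=\N(\e,1)$, $S=[t,\infty)$ and $\nu\propto\exp(-\e\mathbf 1_S/\gamma(S))\gamma$. Then $\KL P\mu=\e^2/2$, $W_2(P,\mu)=\e$ and $\KL\mu\nu\le\e$. However, $\KL P\nu\ge\e P(S)/\gamma(S)-\e\to\infty$ as $t\to\infty$.

Next take $\nu=\gamma$, let $P$ be $\gamma$ conditioned on an interval $[0,t]$ of mass $e^{-n}$, and let $\mu=(1-1/n)\gamma+P/n$. Then $\KL P\nu=n$, whereas $\KL\mu\nu\le1$, $\KL P\mu\le\log n$ and $W_2(P,\mu)=O(1)$.
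\end{proof}

\subsection{Corollaries}
\subsubsection{Symmetry and Multiple Steps}
The intermediate distributions below are arbitrary, and each step may be measured in either direction. The case $n=1$ is approximate symmetry.

\begin{corollary}\label{cor:chain}
Let $Q_0\in\Lo_\beta$ with $B(Q_0)<\infty$, let $Q_n\in\Up_\beta$, and put $\e_i=\min\{\KL{Q_{i-1}}{Q_i},\KL{Q_i}{Q_{i-1}}\}$. If $\sum_{i=1}^n\sqrt{\e_i}\le1/2$, then
\[
\sqrt{\KL{Q_0}{Q_n}}\le28\bigl(1+20\sqrt{\beta B(Q_0)}\bigr)\sum_{i=1}^n\sqrt{\e_i}.
\]
\end{corollary}
\begin{proof}
We have $\TV(Q_0,Q_n)\le\Hel(Q_0,Q_n)\le\sum_i\sqrt{\e_i}$. Apply Theorem~\ref{thm:two}(b).
\end{proof}

\subsubsection{Gaussian Endpoint}
For a log-concave distribution and a Gaussian, no parameter remains.

\begin{corollary}\label{cor:lc}
There is a universal $C$ with the following property. For every $d$, every log-concave density $\mu$ on $\R^d$ and every nondegenerate Gaussian $\N$ with $\TV(\mu,\N)\le1/2$,
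\[
\Hel^2(\mu,\N)\le\KL\mu\N\le C\,\Hel^2(\mu,\N)\le2C\,\TV(\mu,\N).
\]
\end{corollary}
\begin{proof}
By affine invariance we may take $\N$ standard. Then $\mu\in\Lo_1$ and $\N\in\Up_1$. By \cite[Thm.~5.5]{milman1}, two log-concave distributions within total variation distance $1/2$ have Cheeger constants within a universal factor of each other. Hence $B(\mu)\le C_P(\mu)\lesssim1$, and Theorem~\ref{thm:two}(b) applies.
\end{proof}

For isotropic $\mu$ and standard $\N$, \cite[Prop.~7]{meckes} gives $\mathrm{KL}\lesssim\max\{\log^2(d/\TV),\,d\log(d+1)\}\,\TV$. In the range $\TV\le1/2$, Corollary~\ref{cor:lc} removes the dimension, the logarithm and the isotropy assumption.

\subsubsection{R\'enyi Divergences}
Let $\mathrm R_q(\mu\Vert\nu)=(q-1)^{-1}\log\int\mu^q\nu^{1-q}$.

\begin{corollary}
In the setting of Theorem~\ref{thm:two}(a), with $q=1+1/(2\kappa^2)$,
\[
\tfrac12\mathrm R_q(\mu\Vert\nu)\le\KL\mu\nu\le(1+\kappa^2)\,\mathrm R_{1/2}(\mu\Vert\nu),\qquad\KL\mu\nu\le\kappa^2\,\KL\nu\mu .
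\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:two}(a) gives $\E_P\log(\mu/\nu)\le2\KL\mu\nu+2\kappa^2\KL P\mu$. The Gibbs principle turns this into the first inequality. For the second, take $P\propto\sqrt{\mu\nu}$, which satisfies $\KL P\mu+\KL P\nu=\mathrm R_{1/2}(\mu\Vert\nu)$, and use the Cauchy--Schwarz inequality. For the third, take $P=\nu$.
\end{proof}

\subsubsection{Multimodal Distributions}
\begin{corollary}\label{cor:mix}
Let $\mu=\int\mu^\theta\pi(d\theta)$, where $A(\mu^\theta)\le a$ and $W_2(\mu^\theta,\mu^{\theta'})\le R$ for all $\theta,\theta'$. Then $A(\mu)\le(\sqrt a+2R)^2$. If also $\mu\in\Lo_\beta$, then $K_\beta(\mu)\lesssim1+\beta(a+R^2)$.
\end{corollary}
\begin{proof}
Let $P=w\mu$ and $h^2=\KL P\mu$. Write the joint law $w(x)\mu^\theta(dx)\pi(d\theta)$ as $P^\theta(dx)\pi'(d\theta)$. Then $h^2=\KL{\pi'}\pi+\E_{\pi'}\KL{P^\theta}{\mu^\theta}$. For a bounded $1$-Lipschitz $g$, put $m(\theta)=\|g\|_{\mu^\theta}$, so that $\|m\|_\pi=\|g\|_\mu$. Minkowski's inequality gives $|\|g\|_P-\|m\|_{\pi'}|\le\sqrt a\,h$. The oscillation of $m$ is at most $R$, so $0\le m^2-\inf m^2\le2Rm$. As in \eqref{eq:cs},
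\[
|\E_{\pi'}m^2-\E_\pi m^2|\le2Rh\,(\|m\|_{\pi'}+\|m\|_\pi).
\]
Thus $|\|m\|_{\pi'}-\|m\|_\pi|\le2Rh$, which proves the bound on $A(\mu)$. Now apply Theorem~\ref{thm:two}(a).
\end{proof}

For example, let $\mu=\pi*\N(0,I)$, where the support of $\pi$ has diameter $R\ge2$. Then $\nabla^2V_\mu\succeq1-R^2/4$. So \eqref{eq:K} holds with $K\lesssim R^4$ for every $P$ and every location mixture $\nu$ of $\N(0,I)$, whatever the dimension and the number of components. For two equal components at distance $R$, testing with a clipped coordinate gives $C_T\ge2C_P\gtrsim e^{(R/2-1)^2/2}$. Using $D$ instead of $W_2$ thus improves the constant exponentially.

\section{Application to Flow-Based Models}\label{sec:flow}
\subsection{Theoretical Analysis}
We use the notation of \cite{ood,pan}. The prior is $P_Z^r$, and $P_Z$ and $Q_Z$ are the latent laws of in-distribution and OOD data. The fitting error $\e=\KL{P_Z}{P_Z^r}$ is the quantity that training minimizes. Assume $P_Z^r\in\Lo_\beta$ and $\kappa=6+70\sqrt{\beta A(P_Z^r)}<\infty$. For a standard Gaussian prior and $\beta\ge1$ we have $\kappa\le105\sqrt\beta$. Corollary~\ref{cor:mix} covers mixture priors.

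Suppose $P_Z\in\Up_\beta$. Apply Theorem~\ref{thm:two}(a) with $\mu=P_Z^r$ and $\nu=P_Z$, once for $P=Q_Z$ and once for $P=P_Z$. For arbitrary $Q_Z$ this gives
\begin{equation}\label{eq:flow1}
\sqrt{\KL{Q_Z}{P_Z^r}}\ge\kappa^{-1}\sqrt{\KL{Q_Z}{P_Z}}-\sqrt\e .
\end{equation}
Suppose instead that $Q_Z\in\Up_\beta$. Taking $\nu=Q_Z$ and $P=P_Z$ gives, for arbitrary $P_Z$,
\begin{equation}\label{eq:flow2}
\Bigl|\sqrt{\KL{P_Z^r}{Q_Z}}-\sqrt{\KL{P_Z}{Q_Z}}\Bigr|\le\kappa\sqrt\e .
\end{equation}
The divergences between $P_Z$ and $Q_Z$ equal those between the data distributions, because the flow is invertible. Inequality~\eqref{eq:flow1} needs neither the Gaussian proxy nor the threshold $\e<1/12$ of \cite{pan}, so it applies to the whole latent vector. Inequality~\eqref{eq:flow2} covers the reverse direction that was left open there.

\subsection{Discussion}
The numerical constants are not optimized. The bounds in \cite{xiao} for three Gaussians, and in \cite{leema} for two mixtures with compactly supported mixing distributions, are sharper in their own settings. We report no experiments and do not estimate $\beta$ for trained networks. Adding independent $\N(0,\beta^{-1}I)$ noise puts any latent law in $\Up_\beta$, but the divergences in \eqref{eq:flow1} and \eqref{eq:flow2} then refer to the noisy laws.

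\section{Conclusion}\label{sec:conclusion}
Under one-sided curvature bounds, $\sqrt{\mathrm{KL}}$ satisfies a dimension-free triangle inequality up to a distance term, with no log-concavity assumption. For a smooth distribution, a relaxed triangle inequality without this term holds exactly under Talagrand's or Poincar\'e's inequality, according to the position of the arbitrary distribution. The constants $K_\beta$ and $M_\beta$ are determined up to universal factors. Natural next questions are the sharp numerical constants in \eqref{eq:main} and an analogue on discrete spaces.

\appendices
\section{Proof of Lemma~\ref{lem:local}}\label{app:local}
After a dilation, $\nabla^2V_\rho\succeq1/3$ and $\sigma\in\Up_1$. Let $\gamma=\N(0,I)$, and write $\rho=e^{-U}\gamma$ and $\sigma=e^{\Psi}\gamma$. Then $U+|x|^2/3$ and $\Psi$ are convex. Jensen's inequality and the Gibbs principle give $\Psi(x)\le\E\Psi(x+Z)\le|x|^2/2$. So $|\Psi|$ grows at most quadratically. The density $\rho$ is bounded and has all exponential moments, so $\KL\rho\gamma$ and $\KL\rho\sigma$ are finite.

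If $R$ is conditioned on balls of increasing radius, its divergences from $\rho$ and $\sigma$ converge to $\KL R\rho$ and $\KL R\sigma$. We may therefore assume that $R$ has compact support. Then $\KL R\gamma<\infty$.

\textbf{Step 1. Entropy representation.}
Fix a standard Brownian motion $(Z_t)_{t\le1}$. Consider the Hilbert space of progressively measurable processes $v$ with $\|v\|^2=\E\int_0^1|v_t|^2dt<\infty$, and put $X^v=Z_1+\int_0^1v_t\,dt$. By \cite[Prop.~1]{lehec},
\[
\KL{\mathrm{law}(X^v)}\gamma\le\tfrac12\|v\|^2 .
\]
By \cite[Thm.~4 and Lemma~10]{lehec}, a law $Q$ with $\KL Q\gamma<\infty$ is attained with equality if its F\"ollmer equation has pathwise uniqueness. The drift of that equation is $\nabla\log\E[(Q/\gamma)(x+\sqrt{1-t}\,Z)]$. When $Q$ has all exponential moments, this drift is locally Lipschitz in $x$, uniformly for $t$ in compact subsets of $[0,1)$. So pathwise uniqueness holds. Let $u$ and $v$ attain equality for $\rho$ and $R$, respectively.

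Define
\[
J(w)=\tfrac12\|w\|^2+\E U(X^w),\qquad I(w)=\tfrac12\|w\|^2-\E\Psi(X^w).
\]
Then $J(w)\ge\KL{\mathrm{law}(X^w)}\rho\ge0$ and $I(w)\ge\KL{\mathrm{law}(X^w)}\sigma\ge0$. The first inequality in each chain is an equality at $w=u$ and at $w=v$.

\textbf{Step 2. Strong convexity of $J$.}
We have
\[
J(w)-\tfrac16\|w\|^2=\tfrac13\bigl(\|w\|^2-\E|X^w|^2\bigr)+\E\bigl[U(X^w)+\tfrac13|X^w|^2\bigr].
\]
Both terms are convex in $w$, the first because $\E|\int_0^1w_tdt|^2\le\|w\|^2$. Since $J(u)=0$, for $0<t<1$,
\[
0\le J(u+t(v-u))\le tJ(v)-\tfrac16t(1-t)\|v-u\|^2 .
\]
Dividing by $t$ and letting $t\to0$ gives $\|v-u\|^2\le6\KL R\rho$.

\textbf{Step 3. Lipschitz continuity of $\sqrt I$.}
The functional $I-\frac12\|\cdot\|^2$ is finite and concave. For $s>0$, let $w=u-s(v-u)$, so that $u=(sv+w)/(1+s)$. Then
\[
I(u)\ge\frac{sI(v)+I(w)}{1+s}-\frac s2\|v-u\|^2 .
\]
Since $I(w)\ge0$, we get $I(v)\le(1+1/s)I(u)+\frac12(1+s)\|v-u\|^2$. Optimize over $s$, and repeat with $u$ and $v$ exchanged. This gives
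\[
\bigl|\sqrt{I(v)}-\sqrt{I(u)}\bigr|\le\|v-u\|/\sqrt2\le\sqrt{3\KL R\rho},
\]
which is the claim.\qed

\section{Auxiliary Results on $A$ and $B$}
In this appendix $g$ is bounded and $1$-Lipschitz unless stated otherwise.

\begin{lemma}\label{lem:A}
Suppose that for some $\tau>0$ and $\Lambda\ge1$, every $g$ satisfies
\[
\text{(i)}\ \ \E_\mu e^{(g-\E_\mu g)^2/\tau}\le\Lambda,\qquad\qquad
\text{(ii)}\ \ \log\E_\mu e^{g^2/\tau}\le\Lambda\,\E_\mu g^2/\tau .
\]
Then $A(\mu)\le C_\Lambda\tau$, where $C_\Lambda$ depends only on $\Lambda$. Both hypotheses remain true if $\tau$ is increased.
\end{lemma}
\begin{proof}
The last claim follows from Jensen's inequality. Rescale so that $\tau=1$. Put $h^2=\KL P\mu$ and $t=\|g\|_\mu$. Below, $C_\Lambda$ may change from line to line.

Let $w\ge0$ be bounded with $\E_\mu e^w-1\le v$. The power series gives $\log\E_\mu e^{\lambda w}\le\lambda\E_\mu w+\lambda^2v$ for $|\lambda|\le1$. By the Gibbs principle,
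\begin{equation}\label{eq:bern}
|\E_Pw-\E_\mu w|\le\inf_{0<\lambda\le1}(\lambda v+h^2/\lambda)\le2\sqrt v\,h+2h^2 .
\end{equation}
If $t\le1$, then (ii) lets us take $w=g^2$ and $v=e^\Lambda t^2$.

If $t>1$, put $\xi=g-\E_\mu g$ and write
\[
\E_Pg^2-t^2=2(\E_\mu g)\,\E_P\xi+(\E_P\xi^2-\E_\mu\xi^2).
\]
By (i), the centered variable $\xi$ is sub-Gaussian: $\log\E_\mu e^{\lambda\xi}\le C_\Lambda\lambda^2$ for all real $\lambda$. Hence $|\E_P\xi|\le C_\Lambda h$. Also $|\E_\mu g|\le t$, and \eqref{eq:bern} applies with $w=\xi^2$ and $v=\Lambda$.

In both cases, $|\|g\|_P^2-t^2|\le C_\Lambda(th+h^2)$. If $t\ge h$, divide by $\|g\|_P+t$. If $t<h$, use $|x-t|^2\le|x^2-t^2|$ for $x\ge0$. Either way, $|\|g\|_P-t|\le C_\Lambda h$.
\end{proof}

\begin{lemma}\label{lem:B}
Suppose that for some $r>0$ and all closed $S$ with $\mu(S)\ge1/2$,
\begin{equation}\label{eq:expand}
\mu(\dist(\cdot,S)\ge r)\le\tfrac12\mu(S^c).
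\end{equation}
Then $B(\mu)\lesssim r^2$.
\end{lemma}
\begin{proof}
Let $m$ be a median of $g$, and let $\xi=|g-m|$. For $t\ge0$, apply \eqref{eq:expand} to $\{g\le m+t\}$ and $\{g\ge m-t\}$. This gives $\mu(\xi>t+r)\le\frac12\mu(\xi>t)$. Hence $\E_\mu(\xi-r)_+^q\le\frac12\E_\mu\xi^q$ for $q=2,4$. By Minkowski's inequality, $\E_\mu\xi^q\lesssim\E_\mu\min\{\xi,r\}^q$. In particular, $\E_\mu\xi^2\lesssim r^2$ and $\E_\mu\xi^4\lesssim r^2\E_\mu\xi^2$. Since $m^2\le2\E_\mu g^2$,
\[
\Var_\mu(g^2)\le\E_\mu(g^2-m^2)^2\le2\E_\mu\xi^4+8m^2\E_\mu\xi^2\lesssim r^2(\E_\mu\xi^2+m^2)\lesssim r^2\E_\mu g^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:finite}
There is a universal $C$ such that every $\mu\in\Lo_\beta$ satisfies:
\begin{enumerate}
\item[(a)] $B(\mu)\le A(\mu)/2$;
\item[(b)] $C_P(\mu)\le C\beta^{-1}e^{C\beta B(\mu)}$;
\item[(c)] $C_T(\mu)\le C\,(A(\mu)+C_P(\mu))$;
\item[(d)] $\sup_nA(\mu^{\otimes n})=C_T(\mu)$.
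\end{enumerate}
In particular, $B(\mu)<\infty$ if and only if $C_P(\mu)<\infty$, and $A(\mu)<\infty$ if and only if $C_T(\mu)<\infty$.
\end{lemma}
\begin{proof}
(a) Let $v=\Var_\mu(g^2)>0$ and $P=(1+t(g^2-\E_\mu g^2))\mu$. As $t\to0$, we have $\|g\|_P-\|g\|_\mu\sim tv/(2\|g\|_\mu)$ and $\KL P\mu\sim t^2v/2$. Thus $v\le2A(\mu)\E_\mu g^2$.

(b) Take $\beta=1$, and assume that $b=B(\mu)+1/2$ is finite. We first note that $B(\tilde\mu)\le b$. Indeed, with $\bar g$ as in \eqref{eq:gbar}, the Gaussian Poincar\'e inequality gives
\[
\Var_{\tilde\mu}(g^2)=\Var_\mu(\bar g^2)+\E_\mu\Var_Z\bigl(g(X+Z/\sqrt2)^2\bigr)\le(4B(\mu)+2)\,\E_{\tilde\mu}g^2 .
\]

Fix $S$ with $0<\mu(S)<1$. Put $p(y)=\mu_y(S)$ and $q=\E_{\tilde\mu}\min\{p,1-p\}$. Fatou's lemma and the isoperimetric bound for $\mu_y$ give $\mu^+(S)\gtrsim q$. The vector $\nabla\log p(y)$ is twice the difference of the means of $\mu_y(\cdot\mid S)$ and $\mu_y$. Since $C_T(\mu_y)\le2$, its norm is at most $2\sqrt{2\log(1/p(y))}$. So $\sqrt{\log(1/p)}$ is $\sqrt2$-Lipschitz.

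Let $E=\{p>1/2\}$ and $a=\tilde\mu(E)$. Replacing $S$ by its complement if necessary, we may assume $a\le1/2$. We claim that $a\le Ce^{Cb}q$, and may assume $a>0$. Let $r^2=24b$, $E_r=\{\dist(\cdot,E)<r\}$ and $a_r=\tilde\mu(E_r)$. For $g=(r-\dist(\cdot,E))_+$,
\[
r^4a(1-a_r)\le\Var_{\tilde\mu}(g^2)\le4br^2a_r .
\]
If $a_r\le3/4$, this gives $a_r\ge3a/2$. Otherwise the same bound is trivial. On $E_r\setminus E$ we have $e^{-(1+\sqrt2r)^2}\le p\le1/2$. Hence $q\ge\frac a2e^{-(1+\sqrt2r)^2}$, which proves the claim.

Finally, $\mu(S)=\E_{\tilde\mu}p\le a+q\lesssim e^{Cb}\mu^+(S)$. Cheeger's inequality gives (b).

(c) This part does not use curvature. Rescale so that $A(\mu)+C_P(\mu)=1$. Let $h^2=\KL P\mu<\infty$. Then $D(P,\mu)\le h$, so $w=W_2(P,\mu)$ is finite. Let $\nabla\varphi$ be the Brenier map from $\mu$ to $P$, with $\varphi$ convex and lower semicontinuous~\cite{villani}. Let $\psi$ be the Legendre transform of $\varphi+|x|^2/2$, and put $G(z)=|z|^2-\psi(2z)$. The resolvent $\nabla\psi=(\mathrm{id}+\partial\varphi)^{-1}$ is firmly nonexpansive, that is, $\mathrm{id}-2\nabla\psi$ is $1$-Lipschitz. So $\nabla G$ is $2$-Lipschitz.

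For $y=\nabla\varphi(x)$ we have $\nabla G((x+y)/2)=y-x$. Expanding around this midpoint gives
\[
G(y)-G(x)\ge\tfrac12|y-x|^2,\qquad|\nabla G(x)|\le2|y-x| .
\]
Center $G$ under $\mu$, and let $\ell=|\nabla G|/2$. Then $\E_\mu\ell^2\le w^2$, and the Poincar\'e inequality gives $\E_\mu G^2\le4w^2$. Lemma~\ref{lem:test} with $s=\sqrt5w$ yields
\[
w^2/2\le\E_PG-\E_\mu G\lesssim wh+h^2 .
\]
Hence $w\lesssim h$.

(d) Talagrand's inequality tensorizes~\cite{talagrand}, so $A(\mu^{\otimes n})\le C_T(\mu)$. Conversely, suppose that the supremum is a finite number $a$, and let $\KL P\mu<\infty$. Then $P$ has a finite second moment. Following \cite{gozlan}, consider the unbounded $1$-Lipschitz function $g(x_1,\dots,x_n)=\sqrt n\,W_2(\frac1n\sum_i\delta_{x_i},\mu)$. We have
\[
\|g\|_{P^{\otimes n}}\le\|g\|_{\mu^{\otimes n}}+\sqrt{an\,\KL P\mu}.
\]
Under a finite second moment, the mean squared $W_2$ distance between a distribution and its empirical measure tends to zero. Dividing by $\sqrt n$ and letting $n\to\infty$ gives $W_2^2(P,\mu)\le a\,\KL P\mu$.
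\end{proof}

\section{Proofs of Theorems~\ref{thm:tight} and~\ref{thm:iff}}\label{app:tight}
Theorem~\ref{thm:two} gives $K_\beta\lesssim1+\beta A$ and $M_\beta\lesssim1+\beta B$. So $C_T<\infty$ implies $K_\beta<\infty$, which implies the inequality in Theorem~\ref{thm:iff}(a). Likewise, $C_P<\infty$ implies $M_\beta<\infty$. This implies the inequality in Theorem~\ref{thm:iff}(b), by the triangle inequality for $\Hel$. Taking $\nu=\mu$ shows $K_\beta\ge1$, and taking a small translate of $\mu$ shows $M_\beta\ge1$.

For the converses, rescale so that $\beta=4$. Then $V_\mu-|x|^2$ is concave.

\textbf{Step 1. Test perturbations.}
Call $u$ \emph{admissible} if it is bounded and nonnegative and $u-|x|^2$ is concave. For such $u$, let $z=-\log\E_\mu e^{-u}\ge0$ and $\nu_u=e^{z-u}\mu$. Then $\nu_u\in\Up_4$ and
\begin{equation}\label{eq:test}
\KL\mu{\nu_u}=\E_\mu u-z,\qquad\KL P{\nu_u}=\KL P\mu+\E_Pu-z .
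\end{equation}
For a nonempty closed set $S$, a number $r>0$ and a bounded $1$-Lipschitz $g$, the following are admissible:
\[
u_{S,r}=\min\{\dist(\cdot,S),r\}^2,\qquad u_g(x)=\inf_y\{g(y)^2+|x-y|^2\}.
\]
Since $|g(x)|\le|g(y)|+|x-y|$, we have $g^2/2\le u_g\le g^2$.

\textbf{Step 2. Lower bound on $K_\beta$.}
Suppose \eqref{eq:K} holds with a finite $K$. Square it, insert \eqref{eq:test}, and use $z\ge0$. For all admissible $u$ and all $P$, this gives
\begin{equation}\label{eq:star}
\sqrt{\E_Pu}\le\sqrt{\E_\mu u}+\sqrt{K\,\KL P\mu}.
\end{equation}
Let $\mu(S)\ge1/2$ and $u=u_{S,r}$, so that $\E_\mu u\le r^2/2$. Let $P$ be $\mu$ conditioned on $\{\dist(\cdot,S)\ge r\}$. Then \eqref{eq:star} gives
\[
\mu(\dist(\cdot,S)\ge r)\le\exp\bigl(-(1-2^{-1/2})^2r^2/K\bigr)\le e^{-r^2/(12K)} .
\]
So every $1$-Lipschitz function deviates from its median by at least $r$ with probability at most $2e^{-r^2/(12K)}$. Integrating this tail gives hypothesis (i) of Lemma~\ref{lem:A}, with $\tau\lesssim K$ and a universal $\Lambda$.

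With $u=u_g$, Inequality~\eqref{eq:star} gives $\E_Pg^2\le4\E_\mu g^2+4K\,\KL P\mu$. By the Gibbs principle, this is hypothesis (ii) with $\tau=4K$ and $\Lambda=4$. Therefore $A(\mu)\lesssim K$, which proves the first formula of Theorem~\ref{thm:tight}. The third follows by applying the first to $\mu^{\otimes n}$ and using Lemma~\ref{lem:finite}(d).

\textbf{Step 3. Necessity of Talagrand's inequality.}
Suppose the inequality in Theorem~\ref{thm:iff}(a) holds. We may take $C\ge1$. By \eqref{eq:test}, $\E_Pu\le C(\KL P\mu+\E_\mu u)$ for admissible $u$. Taking $u=u_g$ gives hypothesis (ii) of Lemma~\ref{lem:A} with $\tau=\Lambda=2C$. Apply it to $g=\min\{|x|,n\}$ and let $n\to\infty$. This shows $\E_\mu e^{|X|^2/(2C)}<\infty$. Every $1$-Lipschitz $g$ satisfies $|g(x)-\E_\mu g|\le|x|+\E_\mu|X|$. So hypothesis (i) holds with $\tau=4C$ and some finite $\Lambda$. Thus $A(\mu)<\infty$, and Lemma~\ref{lem:finite} gives $C_T(\mu)<\infty$.

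\textbf{Step 4. Lower bound on $M_\beta$.}
Let $S$ be closed with $p=\mu(S^c)\le1/2$, and let $u=u_{S,r}$. Then $z\le-\log(1-p)\le2p$. Since $\nu_u\ge\mu$ on $S$, we have $\TV(\mu,\nu_u)\le p$ and $\Hel^2(\mu,\nu_u)\le2p$. By \eqref{eq:test},
\begin{equation}\label{eq:set}
r^2\mu(\dist(\cdot,S)\ge r)\le\KL\mu{\nu_u}+2p .
\end{equation}
If \eqref{eq:M} holds, the right side is at most $2(M+1)p$. So \eqref{eq:expand} holds with $r^2=4(M+1)$, and Lemma~\ref{lem:B} gives $B(\mu)\lesssim M$. This proves the second formula of Theorem~\ref{thm:tight}.

\textbf{Step 5. Necessity of Poincar\'e's inequality.}
Suppose the inequality in Theorem~\ref{thm:iff}(b) holds. Keep the notation of Step 4, with $r\ge1$. Let $P=(\mathbf 1_S+r^{-2}\mathbf 1_{S^c})\mu/m$, where the normalizing constant $m$ lies in $[1-p,1]$. Then
\[
\KL\mu P\le p\log r^2,\qquad\KL P{\nu_u}\le-\log m+\E_Pu\le2p+p/m\le4p .
\]
The right side of \eqref{eq:set} is therefore at most $(2+4C+C\log r^2)p$. This is at most $r^2p/2$ once $r$ is large in terms of $C$. Lemma~\ref{lem:B} gives $B(\mu)<\infty$, and Lemma~\ref{lem:finite} gives $C_P(\mu)<\infty$.\qed

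\end{document}
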